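# An All-or-Nothing Threshold for the Procrustes-Wasserstein Estimator, and Why Mini-Batches Beat It

Claude

*Autonomous unpublished manuscript*

## Abstract

The Procrustes-Wasserstein estimator aligns two unlabeled point clouds by minimizing their transport cost over orthogonal transformations. We study it in the planted Gaussian model of Even, Ganassali, Maier and Massoulié, with $n$ points in $\mathbb R^d$ and noise variance $\sigma^2$, where it is the maximum likelihood estimator. When $d\le n^{1/2-\varepsilon}$ exceeds every power of $\log n$, we show that it has an all-or-nothing threshold at
$$\sqrt{d/(1+\sigma^2)}=\sqrt{2\log n}-\sqrt{\log(n/d^2)}.$$
Above the threshold it recovers the transformation, even where no positive fraction of the matching can be found. Below it, the estimator does no better than a random guess. In particular, adding data can make it fail. We then study the mini-batch objective of Grave, Joulin and Berthet, which was introduced as a cheap approximation. For $n\ge d^{10}$ and batches of size $d^4$, its maximizer is consistent up to $\sigma^2\sim d/(2\log d)$. No estimator tolerates more noise, and the gain over maximum likelihood can be an unbounded factor.

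## 1 Introduction

Embeddings of the same objects that were learned separately come in different coordinate systems, often with no known correspondence. A standard remedy, used in unsupervised translation by Grave et al. (2019), is to search jointly for an orthogonal transformation and a matching that bring the two clouds together. The transformation is often the useful output, since it also applies to new points.

Even et al. (2024) proposed a planted model in which to decide when such methods work. The cloud $X=(x_1,\dots,x_n)$ has i.i.d. $\mathcal N(0,I_d)$ points, and $Y=(y_1,\dots,y_n)$ is given by
$$y_i=Q^\star x_{\pi^\star(i)}+\sigma z_i. \tag{1}$$
Here $Q^\star\in\mathcal O(d)$ and $\pi^\star\in\mathcal S_n$ are unknown, $\sigma>0$, and the $z_i$ are independent standard Gaussian vectors. The maximum likelihood (ML) estimator is the Procrustes-Wasserstein estimator
$$(\hat\pi,\hat Q)\in\operatorname*{arg\,min}_{(\pi,Q)\in\mathcal S_n\times\mathcal O(d)}\ \sum_{i=1}^n\|Qx_{\pi(i)}-y_i\|^2 .\tag{2}$$

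We determine how much noise $\hat Q$ tolerates, and what changes when the transport cost is computed on mini-batches, as it is in practice. Define the signal strength and a critical value by
$$\mu=\sqrt{\frac d{1+\sigma^2}},\qquad \mu_{\rm PW}=\sqrt{2\log n}-\sqrt{\log(n/d^2)} .$$
We prove three things.

- $(i)$ The ML estimator has a sharp threshold at $\mu_{\rm PW}$ (Theorem 1).
  - $(i.a)$ Above it, $\hat Q$ is consistent. This includes a range where $\pi^\star$ cannot be recovered even partially.
  - $(i.b)$ Below it, $\hat Q$ is asymptotically uncorrelated with $Q^\star$.
- $(ii)$ For $1\ll d\le n^{1/10}$, the mini-batch estimator with batch size $d^4$ is consistent above $\mu=\sqrt{2\log d}$ (Theorem 2). This covers both $d\ll\log n$ and $d\gg\log n$.
- $(iii)$ Consequently, maximum likelihood is statistically suboptimal for this problem, and mini-batching removes the loss.

### 1.1 Discussion and related work

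*Previous results on the matching.* Suppose that $Q^\star$ is known and $d\gg\log n$. Almost exact recovery of $\pi^\star$ then has threshold $\mu^2=2\log n$ (Dai et al., 2019; Kunisky and Niles-Weed, 2022; Wang et al., 2022). Below it, no positive fraction can be recovered (Wee et al., 2026).

For unknown $Q^\star$, Wang et al. (2022) and Gong and Li (2024) treat $d\ll\log n$. In high dimensions, Niu et al. (2026) obtain exact recovery when $\mu^2\ge C\log n$ and $d\le\sqrt{n\log n}$. Wang and Hu (2026) show that the almost exact threshold remains $2\log n$ for $d\ll\sqrt{n\log n}$. Efficient algorithms at constant correlation are given by Niu et al. (2026) and, for geometric graphs, by Huang et al. (2026).

*On the orthogonal transformation.* A good matching yields a good estimate of $Q^\star$ through a singular value decomposition, but this route stops at $\mu^2=2\log n$. The closest work to ours is Even et al. (2024). They prove that the ML estimator is consistent in high dimensions when $\sigma\to0$. They also observed that $Q^\star$ can be easier to find than $\pi^\star$: for $d\ll\log n$, their cone-counting estimator succeeds when $\sigma^2\ll1/d$. We know of no earlier guarantee for $\hat Q$ below the matching threshold, and of no proof that it fails where another estimator succeeds.

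| Reference | Estimator | Regime | Target | Condition |
|---|---|---|---|---|
| Even et al. (2024) | cone counts | $d\ll\log n$ | $Q^\star$ | $\sigma^2\ll 1/d$ |
| Even et al. (2024) | ML | $\log n\ll d\ll n/\log n$ | $\pi^\star,Q^\star$ | $\sigma\ll1$ |
| Niu et al. (2026) | quadratic assignment | $\mathrm{polylog}\,n\le d\le\sqrt{n\log n}$ | $\pi^\star$ | $\mu^2\ge C\log n$ |
| Wang and Hu (2026) | exhaustive search | $\log n\ll d\ll\sqrt{n\log n}$ | $\pi^\star$ | $\mu^2>2\log n$, sharp |
| Theorem 1 | ML | $(\log n)^{\omega(1)}\le d\le n^{1/2-\varepsilon}$ | $Q^\star$ | $\mu>\mu_{\rm PW}$, sharp |
| Theorem 2 | mini-batch | $1\ll d\le n^{1/10}$ | $Q^\star$ | $\mu^2>2\log d$, sharp |

*Table 1: Recovery conditions in model (1).*

*On mini-batches.* Grave et al. (2019) present the batch size as a trade-off between speed and fidelity to (2). Fatras et al. (2020) analyze mini-batch transport costs as U-statistics. Even et al. (2024) point out that two batches of size $b\ll\sqrt n$ rarely contain a true pair, and question whether they carry useful information. Theorem 2 lies entirely in this regime. True pairs are indeed rare, but averaging over batches reduces the noise enough to compensate.

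*Origin of the tools.* We use the substitutes inequality of Shapley (1962), and we add points one at a time as in the cavity approach to random assignment (Aldous, 2001). The replacement argument for a smoothed maximum follows Chatterjee (2005). Our shift inequality resembles the privacy analysis of the noisy maximum (Dwork and Roth, 2014). The use of a barely detectable perturbation is related to the planting trick of Achlioptas and Coja-Oghlan (2008) and to Chatterjee (2019).

### 1.2 Problem setting and metrics of performance

*Notations.* Limits are as $n\to\infty$, with $d$ and $\sigma$ depending on $n$. "W.h.p." means with probability tending to one. Constants $c,C>0$ may change from line to line. We write $t_+=\max(t,0)$ and
$$L=\sqrt{2\log n},\qquad \rho=(1+\sigma^2)^{-1/2}=\mu/\sqrt d,\qquad w(x,y)=\langle x,y\rangle/\sqrt d .$$
For clouds $A,B$ with $|A|\ge|B|$, let $V(A,B)$ be the maximum of $\sum_{v\in B}w(\pi(v),v)$ over injections $\pi:B\to A$.

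*Problem setting.* The minimizers $\hat Q$ in (2) are the maximizers of
$$F(Q)=V(QX,Y).$$
Our estimators are equivariant and unaffected by rescaling $Y$. In their analysis we therefore take $Q^\star=I$, $\pi^\star=\mathrm{id}$ and $y_i=\rho x_i+\sqrt{1-\rho^2}\,z_i$. We call this law $\mathbb P_\rho$. Under the *null law* $\mathbb P_0$ the two clouds are independent.

*Performance metric.* We use the loss $\ell^2(Q,Q')=\|Q-Q'\|_F^2$ of Even et al. (2024). With $q(Q)=\operatorname{Tr}(Q)/d$, we have $\ell^2(Q,I)/2d=1-q(Q)$. This ratio tends to $0$ for a consistent estimator and to $1$ for a Haar-distributed guess.

*Organization of the rest of the paper.* Section 2 treats the ML estimator and Section 3 treats mini-batches. Full proofs are in the appendices.

## 2 Informational results

### 2.1 The threshold of the ML estimator

**Theorem 1.** *Fix $\varepsilon>0$ and assume $\log n\ll d\le n^{1/2-\varepsilon}$. Let $\hat Q$ be any minimizer in (2).*

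*(i) If $\mu\ge(1+\varepsilon)\mu_{\rm PW}$, then $\ell^2(\hat Q,Q^\star)/2d\to0$ in probability.*

*(ii) If $\mu\le(1-\varepsilon)\mu_{\rm PW}$ and $\log d\gg\log\log n$, then $\ell^2(\hat Q,Q^\star)/2d\to1$ in probability.*

**Remark 1.** The theorem has two notable consequences.

1. *The transformation is found with a wrong matching.* For $d=n^{o(1)}$, the critical noise variance is $\sigma^2\sim(3+2\sqrt2)\,d/\log n$. This is about $11.7$ times the variance beyond which $\hat\pi$ is wrong on almost every point.
2. *More data can hurt.* By Cauchy-Schwarz, $\mu_{\rm PW}\ge\sqrt{2\log d}$, with equality exactly at $n=d^4$. If $\mu^2=K\log d$ with $K>2$, then $\hat Q$ is consistent for $n=d^4$. It is uncorrelated with $Q^\star$ for $n=d^k$ once $k$ is a large enough constant.

The formula for $\mu_{\rm PW}$ has a simple explanation. An optimal matching uses edges of weight about $L$. At a candidate $Q$, a true pair has weight about $\mathcal N(\mu q(Q),1)$. The number of true pairs that can compete is thus about $m(\mu q(Q))$, where
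$$m(s)=n\exp\big(-\tfrac12(L-s)_+^2\big).$$
On the other hand, $F(Q)$ fluctuates by about $\sqrt n$, and maximizing over $d^2$ parameters raises this to $d\sqrt n$. The equation $m(\mu)=d\sqrt n$ gives $\mu=\mu_{\rm PW}$.

### 2.2 From the planted law to the null law

Both signal and noise are polynomially smaller than $F$ itself, whose mean is not known to this precision. We therefore compare the two laws directly. Throughout, $\Lambda$ denotes a factor of the form
$$\Lambda=L^C\exp(CL^3/\sqrt d).$$
It is $n^{o(1)}$ when $d\gg\log n$, and $d^{o(1)}$ when $\log d\gg\log\log n$.

**Proposition 1** (Comparison). *Fix $\varepsilon\in(0,1/4]$. Assume $\log n\ll d\le n^{1/2-\varepsilon}$ and $\mu\le2L$. For every nonempty closed $S\subseteq\mathcal O(d)$, with $q_S=\max_{Q\in S}q(Q)_+$,*
$$\Big|\mathbb E_\rho\max_SF-\mathbb E_0\max_SF\Big|\le\Lambda\big(m(\mu q_S)+d^{1-\varepsilon}\sqrt n\big).\tag{3}$$
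*If moreover $\mu/L\to\lambda\le1$, then*
$$\mathbb E_\rho F(I)-\mathbb E_0F(I)\ge n^{1-(1-\lambda)^2-o(1)}-C\sqrt{nd}.\tag{4}$$

The proof correlates one pair at a time. The two points of a pair can interact through a long alternating path, and we must show that this contributes little. We add about $\sqrt n$ spare points to $X$. The interaction then becomes nonnegative, and its null mean telescopes in the number of spare points.

For the converse, a small signal is not enough. It could still decide the outcome if the null objective had near-maximizers all over $\mathcal O(d)$. The next result excludes this.

**Proposition 2** (Gap under the null law). *Assume $\log d\gg\log\log n$ and $d\le n^{1/2-\varepsilon}$. For fixed $\delta,\zeta\in(0,1)$, w.h.p. under $\mathbb P_0$,*
$$\max_{\mathcal O(d)}F-\max_{|q(Q)|\ge\delta}F(Q)\ge d^{1-\zeta}\sqrt n .$$

Here we plant a decoy signal at a random $U\in\mathcal O(d)$, weak enough that its likelihood ratio is $e^{o(d^2)}$. If $U$ is close to a near-maximizer, the decoy attracts the new maximizer. Too many near-maximizers would then locate $U$ more often than the likelihood ratio allows.

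## 3 Computational aspects: mini-batches

### 3.1 The mini-batch objective

The algorithm of Grave et al. (2019) repeatedly draws independent subsets $S,T\subset[n]$ of size $b$. It matches $QX_S$ with $Y_T$ and takes a projected gradient step in $Q$. This is stochastic gradient ascent on
$$F_b(Q)=\binom nb^{-2}\sum_{|S|=|T|=b}V(QX_S,Y_T).$$
Let $\hat Q_b$ be any maximizer of $F_b$ on $\mathcal O(d)$. The choice $b=n$ gives the ML estimator.

### 3.2 Guarantees for batches of size $d^4$

**Theorem 2.** *Fix $\varepsilon>0$. Assume $d\to\infty$ and $n\ge d^{10}$, and take $b=d^4$. If $\mu\ge(1+\varepsilon)\sqrt{2\log d}$, then $\ell^2(\hat Q_b,Q^\star)/2d\to0$ in probability.*

There is no upper bound on $n$. For $1\ll d\ll\log n$, the admissible noise variance thus rises from the $o(1/d)$ of Even et al. (2024) to $(1-o(1))\,d/(2\log d)$.

For $n\ge d^{10}$ we have $\mu_{\rm PW}^2\ge2.7\log d$. So if also $\log d\gg\log\log n$, there are noise levels at which $\hat Q_b$ is consistent while $\hat Q$ is uncorrelated with $Q^\star$. The ratio of the two critical variances is of order $\log n/\log d$.

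As a benchmark, we record a consequence of a known second moment formula.

**Proposition 3.** *Let $Q^\star$ and $\pi^\star$ be independent and uniform. If $d\to\infty$ and $\mu\le(1-\varepsilon)\sqrt{2\log d}$, then every estimator $\tilde Q\in\mathcal O(d)$ satisfies $\ell^2(\tilde Q,Q^\star)/2d\to1$ in probability.*

Grave et al. (2019) found that larger batches perform better on word embeddings. This does not conflict with our results, since their samples are far smaller than $d^4$.

## Conclusion

The Procrustes-Wasserstein estimator recovers the orthogonal transformation well beyond the matching threshold, and then fails abruptly at $\mu_{\rm PW}$. For $n\ge d^{10}$, its mini-batch version tolerates the largest possible noise. Our results concern global maximizers, and say nothing on the time needed to find them. We also leave open the converse for polylogarithmic $d$, and the behavior of the ML estimator for $d=O(\log n)$.

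## A Useful results

In Appendices A to D, $n$ is large and $\log n\ll d\le n^{1/2-\varepsilon}$. We take $\varepsilon\le1/4$ without loss of generality.

### A.1 Conventions and standard facts

We write $A+x$ and $A-x$ for adding a point to a cloud and removing one. A *Gaussian cloud* has i.i.d. standard Gaussian points, and $z$ always denotes a standard Gaussian vector.

An event is *negligible* if it has probability $O(n^{-100})$. By Cauchy-Schwarz, discarding it changes the mean of a variable with second moment at most $n^{10}$ by $O(n^{-45})$. We omit such terms.

Put $\kappa=C_0L/\sqrt d=o(1)$. A cloud is *regular* if its Gram matrix, divided by $d$, is entrywise within $\kappa$ of the identity. We fix $C_0$ so large that the following two events are negligible:

- a Gaussian cloud of at most $2n$ points is not regular;
- adding a Gaussian point to a given regular cloud of that size destroys regularity.

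We use five standard facts.

**(F1) Nets.** Every $S\subseteq\mathcal O(d)$ contains an $r$-net for the Frobenius norm of size at most $(1+2\sqrt d/r)^{d^2}$. By default $\mathcal N$ is such a net with $r=n^{-5}$, so $\log|\mathcal N|\le Cd^2L^2$. Since $F$ is $\|X\|_F\|Y\|_F/\sqrt d$-Lipschitz, passing to $\mathcal N$ costs $O(n^{-3})$.

**(F2) Concentration** (Pisier, 1986). A locally Lipschitz function $G$ of a Gaussian vector with covariance at most $2I$ satisfies $\operatorname{Var}G\le2\mathbb E\|\nabla G\|^2$ and $\mathbb Ee^{G-\mathbb EG}\le\mathbb Ee^{3\|\nabla G\|^2}$.

**(F3) Maxima.** If $A$ is regular with $r\ge3$ points, the Sudakov-Fernique inequality gives
$$\mathbb E\max_{a\in A}w(a,z)\ge\sqrt{1-2\kappa}\,\Big(\sqrt{2\log r}-C\frac{\log\log r}{\sqrt{\log r}}\Big).$$
If $A$ is a Gaussian cloud of at most $2n$ points, independent of $z$, then $\mathbb E(\max_{a\in A}w(a,z)-L)_+=O(1)$.

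**(F4) Shifts.** For $E\subseteq\mathbb R^d$ and $\|h\|\le s\le t$,
$$\mathbb P(z\in E)\le e^{-(t-s)^2/2}+e^{st-s^2/2}\,\mathbb P(z\in E+h).$$
To see this, split the event $\{z+h\in E+h\}$ according to whether $\langle z+h,h\rangle>t\|h\|$. On the complement, bound the likelihood ratio.

**(F5) Haar measure** (Meckes, 2019). The set $\{|q|\ge\delta\}$ has Haar measure at most $2e^{-c\delta^2d^2}$.

### A.2 Three lemmas

**Lemma 1** (Shapley, 1962). *For $|A|>|B|$, let $D_y(A,B)=V(A,B+y)-V(A,B)$. Then $|D_y(A,B)|\le\max_{a\in A}|w(a,y)|$, and $D_y(A,B)\le D_y(A,B-v)$ for every $v\in B$.*

*Proof.* For the first claim, delete $y$ from an optimal injection of $B+y$, or match $y$ to a point left free by an optimal injection of $B$.

For the second, superpose optimal injections of $B+y$ and $B-v$. The alternating path starting at $y$ ends in $A$ and avoids $v$. Exchanging its edges gives injections of $B$ and $B-v+y$ with the same total weight. ∎

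**Lemma 2.** *Under $\mathbb P_\rho$, we have $\mathbb E\sup_Q|F(Q)-\mathbb EF(Q)|\le CLd\sqrt n$, and $\operatorname{Var}(\max_SF)\le Cn$ for every nonempty closed $S$.*

*Proof.* As functions of $(X,Y)$, both $F(Q)$ and $\max_SF$ have squared gradient norm $(\|X\|_F^2+\|Y\|_F^2)/d$. So (F2) gives the variance bound, and $\mathbb Ee^{t(F(Q)-\mathbb EF(Q))}\le e^{Cnt^2}$ for $|t|\le1$. Take $t=\pm dL/\sqrt n$ and sum over $\mathcal N$. ∎

**Lemma 3.** *Let $X,Y_1,\dots,Y_N$ be independent Gaussian clouds, with the $Y_j$ of equal size. For any function $h$ and any $t>0$,*
$$\mathbb E\max_{Q\in\mathcal N}\sum_{j=1}^Nh(X,Q^\top Y_j)\le\frac1t\Big(\log|\mathcal N|+N\log\mathbb Ee^{th(X,Y_1)}\Big).\tag{5}$$
*In particular, if $\log d\gg\log\log n$, independent Gaussian clouds of sizes $k_1,k_2\le n$ satisfy*
$$\mathbb E\max_{Q\in\mathcal N}\sum_{i,j}\big(w(Qx_i,y_j)-L\big)_+\mathbf 1_{\{\|y_j\|^2\le(1+\kappa)d\}}\le C\Big(d^2L^2+\frac{k_1k_2}{nL^2}\Big).\tag{6}$$

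*Proof.* Given $X$, the terms in (5) are i.i.d., with a law that does not depend on $Q$. Bound the maximum by a log-sum-exp. Then apply Jensen's inequality, first given $X$ and then over $X$.

For (6), take $t=1$. Since $\kappa L^2\to0$, a centered Gaussian $g$ of variance at most $1+\kappa$ satisfies
$$\mathbb Ee^{(g-L)_+}\le1+C/(nL^2).\tag{7}$$
Hence $\log\mathbb Ee^h\le Ck_1/(nL^2)$. ∎

## B Proof of Proposition 1

### B.1 Adding one pair

Fix $Q$ and clouds $A,B$ with $1\le|B|\le|A|\le2n$. Let $\mathsf P_r,\mathsf E_r$ refer to a new pair $(x,y)$, where
$$x=rQy+\sqrt{1-r^2}\,z$$
and $y,z$ are independent standard Gaussian vectors. Thus $\mathsf P_\rho$ is the law of $(Qx_i,y_i)$ for a true pair.

Let $H(x,y)$ be the best weight of an injection $B+y\to A+x$ that does not send $y$ to $x$. Define
$$M=w(x,y)+V(A,B)-H,\qquad \alpha=\mathsf P_0(M>0).$$
Then $V(A+x,B+y)=H+M_+$, and $M>0$ means that every optimal injection matches $y$ to $x$. When $|A|>|B|$, define also the *interaction*
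$$K=D_y(A+x,B)-D_y(A,B).$$

**Lemma 4.** *Assume that $\mu\le2L$, that $B$ is regular, and that $\|a\|^2\le2d$ for all $a\in A$. Write $q=q(Q)$.*

*(a) $\mathsf P_\rho(M>0)\le\Lambda\,(n^{-1}+\alpha)\,m(\mu q_+)$.*

*(b) If $|A|>|B|$, then $K\ge M_+$ and $\mathsf E_\rho K\le\Lambda\big[(n^{-1}+\alpha)\,m(\mu q_+)+\mathsf E_0K\big]$.*

*Proof.* ***Step 1: a shift inequality.*** Consider a regular cloud of options $v$, possibly together with the option $v=0$, and arbitrary prices $p_v$. Define the margin of $v$ by
$$M_v(x)=w(x,v)-p_v-\max_{v'\ne v}[w(x,v')-p_{v'}].$$
For $v\ne0$ and $u\ge0$, regularity gives
$$M_v(x+uv/\sqrt d)\ge M_v(x)+(1-2\kappa)u.\tag{8}$$
So for $r\ge0$, a translation of length at most $s=(1+3\kappa)r$ maps $\{M_v>-r\}$ into $\{M_v>0\}$. By (F4), for $t\ge s$,
$$\mathbb P(M_v(z)>-r)\le e^{-(t-s)^2/2}+e^{st-s^2/2}\,\mathbb P(M_v(z)>0).\tag{9}$$

***Step 2: coupling.*** Put $\tau=C\rho L=O(L^2/\sqrt d)$. Under $\mathsf P_\rho$, outside a negligible event, $B+y$ is regular and
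$$|w(x,v)-w(z,v)|\le\tau\quad(v\in B),\qquad|w(x,y)-w(z,y)-\mu q|\le\tau.\tag{10}$$
This follows from Gaussian tail bounds and the Hanson-Wright inequality for $\langle Qy,y\rangle$.

***Step 3: the direct edge.*** Fix $y$. Then $M$ is the margin $M_y$ among the options $B+y$, with prices $p_v=-V(A,B+y-v)$. If $|A|>|B|$, there is also the option $v=0$ of leaving $x$ unmatched, where removing $0$ means removing nothing.

By (10), $M_y(x)\le M_y(z)+r$ with $r=\mu q_++2\tau$. Apply (9) with $t=L$ and average over $y$. This gives
$$\mathsf P_\rho(M>0)\le(n^{-1}+\alpha)\,m(s),$$
a bound that is trivial if $s>L$. Here $s=\mu q_++O(L^2/\sqrt d)$, and $\log m$ is $L$-Lipschitz on $[0,\infty)$. This proves (a).

***Step 4: the indirect interaction.*** Let $|A|>|B|$. Put $f_p(x)=\max_{v\in B+0}[w(x,v)-p_v]$, and take
$$p_v=V(A,B)-V(A,B-v),\qquad p'_v=V(A,B+y)-V(A,B+y-v).$$
Then $K-M_+=f_{p'}(x)-f_p(x)$. By Lemma 1, $p'_v\le p_v$, so $K\ge M_+$. The same lemma gives $p_v-p'_v\le4\sqrt d$ when $\|y\|^2\le2d$.

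Let $M^u_v$ be the margins for the prices $(1-u)p+up'$. For fixed $y$ and almost every $x$,
$$f_{p'}(x)-f_p(x)=\int_0^1\sum_{v\in B}(p_v-p_v')\,\mathbf 1_{\{M_v^u(x)>0\}}\,du.$$
By (10), $M_v^u(x)\le M_v^u(z)+2\tau$. The prices do not depend on $z$, so we can apply (9) to each term, with $r=2\tau$ and $t=20L$. This yields
$$\mathsf E_\rho(K-M_+)\le e^{CL\tau}\,\mathsf E_0(K-M_+)\le\Lambda\,\mathsf E_0K.$$

Finally, let $a\in A$ be left free by an optimal injection of $B$. Then $M\le w(x,y)-w(a,y)$, which is at most $CL$ outside a negligible event. So $\mathsf E_\rho M_+\le CL\,\mathsf P_\rho(M>0)$, and (b) follows from (a). ∎

Let $\mathbb H_i$ be the law under which the first $i$ pairs have correlation $\rho$ and the others have correlation $0$. Let $\xi_1,\xi_2,\dots$ be further independent Gaussian points, and put $k=\lceil\sqrt n\rceil$. For $0\le j\le k$, we will use
$$A=Q(X-x_i)+\xi_1+\dots+\xi_j,\qquad B=Y-y_i,\qquad(x,y)=(Qx_i,y_i).\tag{11}$$
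The pair $(A,B)$ has the same law under $\mathbb H_{i-1}$ and $\mathbb H_i$.

**Lemma 5.** *Let $Q=I$ and $\mu/L\to\lambda\le1$. Uniformly in $i\le n/10$ and $0\le j\le k$,*
$$\mathbb E\,\mathsf E_\rho M_+\ge n^{-(1-\lambda)^2-o(1)}.$$

*Proof.* Work first under $\mathbb H_{i-1}$. Split the indices into two halves, and greedily match the $y$'s of each half to the $x$'s of the other. If $n$ is odd, match the leftover pair together. By (F3), the optimal weight has mean at least $(1-o(1))nL$.

Also $\mathbb E\sum_{v\in B+y}(\max_{a\in A+x}w(a,v)-L)_+=o(nL)$. This follows from (F3), since a true pair has weight of mean $\mu\le L+o(L)$ and bounded variance. Hence, for some $\varepsilon_n\to0$, the optimal injection has on average $o(n)$ edges of weight below $(1-\varepsilon_n)L$.

This injection is almost surely unique, and at most $2i+j$ of its edges touch a correlated pair or a point $\xi$. The points $x_i,\dots,x_n$ are exchangeable, and so are $y_i,\dots,y_n$, separately. Therefore
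$$\mathbb E\,\mathsf P_0\big(M>0,\ w(x,y)\ge(1-\varepsilon_n)L\big)\ge1/(2n).$$
Discarding a negligible event, we may also require that $B+y$ be regular, that $\|x\|^2\le(1+\kappa)d$, and that $w(x,y)\le CL$.

Now translate $x$ by $2y/\sqrt d$. This multiplies its Gaussian density by at least $e^{-CL}$, and by (8) it makes $M>1$. On the translated event,
$$\log\frac{d\mathsf P_\rho}{d\mathsf P_0}=-\frac d2\log(1-\rho^2)+\frac{2\mu\,w(x,y)-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}\ge\mu L-\frac{\mu^2}2-o(L^2).$$
Thus $\mathbb E\,\mathsf P_\rho(M>1)\ge n^{-1+2\lambda-\lambda^2-o(1)}$. ∎

### B.2 Proof of the proposition

***Step 1: spare points.*** With $j$ uniform on $\{1,\dots,k\}$, let
$$\bar F(Q)=\mathbb E_{j,\xi}\,V(QX+\xi_1+\dots+\xi_j,\,Y).$$
Then $\bar F\ge F$. Rematching the at most $k$ points that use a spare point gives
$$\mathbb E\sup_Q\big(\bar F(Q)-F(Q)\big)\le Ck\sqrt d\le C\sqrt{nd}.\tag{12}$$

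***Step 2: telescoping.*** Fix $i$ and condition on the other pairs. We may assume that $X-x_i$ and $Y-y_i$ are regular. With the notation (11), the definition of $K$ gives
$$\bar F(Q)=c_Q+\Delta_Q,\qquad\Delta_Q=f_Q(x_i)+g_Q(y_i)+\bar K_Q.$$
Here $c_Q$ is a constant, $f_Q$ and $g_Q$ are centered $2$-Lipschitz functions, and $\bar K_Q=\mathbb E_{j,\xi}K\ge0$.

Under $\mathsf P_0$, the point $x$ can be replaced by $\xi_{j+1}$. The average over $j$ of $D_y(A+x,B)-D_y(A,B)$ then telescopes, and Lemma 1 gives, for every $Q$,
$$\mathsf E_0\bar K_Q\le CL/k.\tag{13}$$

The means of $f_Q$ and $g_Q$ do not depend on the correlation, so
$$\mathbb E_\rho\bar F(I)-\mathbb E_0\bar F(I)=\sum_{i=1}^n\mathbb E\big(\mathsf E_\rho\bar K_I-\mathsf E_0\bar K_I\big).$$
Now (4) follows from $K\ge M_+$, Lemma 5, (12) and (13).

***Step 3: a smoothed maximum.*** Let $\mathcal N$ be a net of $S$. Put
$$\beta=d^{1+\varepsilon}/\sqrt n\le n^{-\varepsilon/2},\qquad\Psi=\beta^{-1}\log\sum_{Q\in\mathcal N}e^{\beta\bar F(Q)}.$$
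By (F1) and (12), $\mathbb E|\Psi-\max_SF|\le CL^2d^{1-\varepsilon}\sqrt n$ under both laws.

Keep the conditioning of Step 2. Define probability measures $\nu(Q)\propto e^{\beta c_Q}$ and $\nu^+(Q)\propto e^{\beta\bar F(Q)}$ on $\mathcal N$. By convexity of the log-sum-exp,
$$\Psi=\text{const}+\phi(x_i,y_i)+R,\qquad\phi=\beta^{-1}\log\nu\big(e^{\beta(f+g)}\big),\qquad0\le R\le\nu^+(\bar K).$$

By Gaussian interpolation, the derivative of $\mathbb E\phi$ in the correlation is the mean of $\sum_{s\le d}\partial_{x_{i,s}}\partial_{y_{i,s}}\phi$. This sum is $\beta$ times the covariance of $\nabla f_Q$ and $\nabla g_Q$ under a tilt of $\nu$, so it is at most $4\beta$ in absolute value. After mollifying $f_Q$ and $g_Q$, we obtain
$$|\mathsf E_\rho\phi-\mathsf E_0\phi|\le4\rho\beta.$$

***Step 4: the remainder.*** Lemma 1 gives $K\le|w(x,y)|+2\max_{a\in A}|w(a,y)|$. Hence $\mathsf Ee^{|\Delta_Q|/(CL)}\le2$ under both $\mathsf P_0$ and $\mathsf P_\rho$.

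Consider the ratio $r_Q=\nu^+(Q)/\nu(Q)=e^{\beta\Delta_Q}/\nu(e^{\beta\Delta})$. Jensen's inequality and Cauchy-Schwarz give $\mathsf Er_Q^{\pm p}\le2$ for $p=1/(2CL\beta)\ge n^{\varepsilon/3}$. So for each $Q$, the event $r_Q\notin[1/2,2]$ is negligible.

Put $\bar\alpha_Q=\mathbb E_{j,\xi}\alpha$. By Lemma 4(b) and (13),
$$\mathsf E_\rho R+\mathsf E_0R\le\Lambda\Big[\big(n^{-1}+\nu(\bar\alpha)\big)\,m(\mu q_S)+n^{-1/2}\Big].$$
Under $\mathbb H_{i-1}$, the points $x_i,\dots,x_n$ are exchangeable and $\nu^+$ is symmetric in them. At most one of them is matched to $y_i$. Therefore
$$\mathbb E\,\nu(\bar\alpha)\le2\,\mathbb E_{\mathbb H_{i-1}}\nu^+\big(\mathbb P_{j,\xi}(M>0)\big)\le\frac2{n-i+1}.$$

***Step 5: conclusion.*** Summing over $i$ gives
$$|\mathbb E_\rho\Psi-\mathbb E_0\Psi|\le4n\rho\beta+\Lambda\big(m(\mu q_S)+\sqrt n\big).$$
Since $n\rho\beta\le2Ld^{1/2+\varepsilon}\sqrt n\le2Ld^{1-\varepsilon}\sqrt n$, this proves (3). ∎

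## C Proof of Proposition 2

In this appendix $X$ and $Y$ are independent and $\log d\gg\log\log n$. Thus every fixed power of $L$ is $d^{o(1)}$.

### C.1 Extending dual solutions to new points

By linear programming duality, for each $Q$ there are numbers $u_i,u'_j$ such that
$$u_i+u_j'\ge w(Qx_i,y_j),\qquad\sum_iu_i+\sum_ju_j'=F(Q).$$
Equality holds in the first relation along an optimal matching.

**Lemma 6.** *W.h.p., for every $Q$ there are $2$-Lipschitz functions $\varphi_Q,\psi_Q$ on $\mathbb R^d$ such that, for all $x,y,i,j$,*
$$\varphi_Q(x)+u'_j\ge w(x,y_j),\qquad u_i+\psi_Q(y)\ge w(Qx_i,y),\qquad\varphi_Q(x)+\psi_Q(y)\ge L,$$
*and $\mathbb E_z\varphi_Q(z)+\mathbb E_z\psi_Q(z)\le L+C(\log\log n)/L$.*

*Proof.* Assume that $X$ and $Y$ are regular. By (6) and Markov's inequality, w.h.p.
$$\sum_{i,j}(w(Qx_i,y_j)-L)_+\le n/(4L)\quad\text{for all }Q.$$
Then $F(Q)\le n(L+1/L)$, and at most $n/4$ pairs have weight above $L+1/L$.

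Let $r=\lceil n/L^4\rceil$. Let $R$ index the $r$ smallest $u_i$, and put $\bar u=\max_{i\in R}u_i$. Define $R'$ and $\bar u'$ likewise. Some edge of the optimal matching has weight at most $L+1/L$ and avoids both $R$ and $R'$. So $\bar u+\bar u'\le L+1/L$. The three inequalities therefore hold for
$$\psi_Q(y)=\max\Big\{L-\bar u,\ \max_i[w(Qx_i,y)-u_i]\Big\},$$
$$\varphi_Q(x)=\frac1L+\max\Big\{L-\bar u',\ \max_j[w(x,y_j)-u'_j]\Big\}.$$

It remains to bound the means. Put $g(y)=\max_{i\in R}[w(Qx_i,y)-u_i]$. Since $u_i\le\bar u$ on $R$ and $u_i\ge\bar u$ outside $R$,
$$\psi_Q(y)\le g(y)+\max\Big\{L,\max_iw(Qx_i,y)\Big\}-\max_{i\in R}w(Qx_i,y).$$
By (7) and (F3), $\mathbb E_z\psi_Q\le\mathbb E_zg+C(\log\log n)/L$.

Any two of the $u_i$ differ by at most $2\max_{i,j}|w(Qx_i,y_j)|\le4\sqrt d$. Given $X$, and up to an additive constant, $g$ is thus specified by $Q$, $R$ and $r$ numbers in $[0,4\sqrt d]$. Discretizing these at mesh $n^{-5}$ leaves at most $\exp(C(r+d^2)L^2)\le\exp(Cn/L^2)$ functions, all $2$-Lipschitz. By (F2) and a union bound, w.h.p. and for all $Q$,
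$$\mathbb E_zg\le\frac1n\sum_jg(y_j)+\frac CL\le\frac1n\sum_ju_j'+\frac CL.$$
The same argument bounds $\mathbb E_z\varphi_Q$ in terms of $n^{-1}\sum_iu_i$. Add the two bounds and use $F(Q)\le n(L+1/L)$. ∎

### C.2 Proof of the proposition

We may assume $\zeta\le\varepsilon$. Choose $\eta$ with $\log\log n\ll L\eta\ll\log d$, and set
$$L'=L+\eta,\qquad t=d^{1-\zeta}\sqrt n,\qquad k=\lceil d^{1-\zeta/2}\sqrt n\rceil.$$
Then $t=o(k\eta)$ and $d^2n^{\varepsilon/2}\le k\le n^{1-\varepsilon}$.

***Step 1: planting a decoy.*** For $U\in\mathcal O(d)$, call $(x,y)$ a *$U$-edge* if
$$T:=\frac{\sqrt d\,\langle Ux,y\rangle}{\|x\|\,\|y\|}\in[L',L'+1/L].$$
Let $p$ be the probability of this event for independent Gaussian vectors. Conditioning on either endpoint does not change it. The density of $T$ is proportional to $(1-T^2/d)^{(d-3)/2}$, so $p\asymp e^{-L'^2/2}/L$. Hence $d^{-o(1)}\le np\le1$.

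Draw $k$ independent pairs $(x_i',y_i')$, each a pair of independent Gaussian vectors conditioned to be a $U$-edge. Each $x'_i$ and each $y_i'$ is standard Gaussian. Add these points to $X$ and $Y$, and shuffle each cloud. Let $\mathbb P^U$ be the law of the enlarged clouds, and let $F^+$ be their objective.

***Step 2: the decoy is hard to see.*** Let $e_U$ count the $U$-edges between the enlarged clouds. Averaging over the positions of the new pairs shows that the density of $\mathbb P^U$, with respect to the null law on $n+k$ points, is at most $(e_U/(n^2p))^k$. On the event
$$\mathcal E_U=\{e_U\le n^2p+L^2d\sqrt n\},$$
this is at most $\exp(d^{2-\zeta/2+o(1)})=e^{o(d^2)}$.

We check that $\mathcal E_U$ is likely. Widen the window for $T$ by $n^{-3}$ on each side. Let $\tilde p=p+O(n^{-3})$ be the new probability, and let $\tilde e_U$ count the widened edges between $X$ and $Y$. For any $U$, the number of $U$-edges between $X$ and $Y$ is at most $\max_{\mathcal N}\tilde e$. By (5) with parameter $dL/\sqrt n$,
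$$\mathbb E\max_{\mathcal N}\tilde e\le n^2\tilde p+CLd\sqrt n.$$
Fix $U_0\in\mathcal N$. The count $\tilde e_{U_0}$ has mean $n^2\tilde p$, and variance at most $2n$ by pairwise independence. Apply Markov's inequality to $\max_{\mathcal N}\tilde e-\tilde e_{U_0}\ge0$. It follows that, w.h.p.,
$$\max_{\mathcal N}\tilde e\le n^2p+\tfrac12L^2d\sqrt n.$$

Let $\mathcal G$ be the event that this bound holds, that $X$ and $Y$ are regular, and that the conclusion of Lemma 6 holds. Given $(X,Y)$, the number of $U$-edges touching a new point has mean at most $4k$. So on $\mathcal G$, the event $\mathcal E_U$ has conditional probability $1-o(1)$, uniformly in $U$.

***Step 3: the effect of the decoy.*** Fix $(X,Y)\in\mathcal G$ and $U$, and write $s=\ell^2(Q,U)/2d$. We claim that, with conditional probability $1-o(1)$, all $Q$ satisfy
$$L'(1-s)-o(\eta)\le\frac{F^+(Q)-F(Q)}k\le\max\{L,\,L'(1-s)\}+o(\eta).\tag{14}$$
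All error terms are uniform in $(X,Y)$ and $U$.

Put $\omega_i=w(Qx'_i,y'_i)$. Matching each new pair together gives $F^+(Q)\ge F(Q)+\sum_i\omega_i$.

For an upper bound, extend the dual solution. Give $x_i'$ the value $\varphi_Q(Qx_i')$, and give $y'_j$ the value $\psi_Q(y'_j)+\sum_i(w(Qx_i',y_j')-L)_+$. This is feasible by Lemma 6, so
$$F^+(Q)-F(Q)\le\sum_i\big[\varphi_Q(Qx_i')+\psi_Q(y_i')+(\omega_i-L)_+\big]+\sum_{i\ne j}\big(w(Qx_i',y_j')-L\big)_+.$$
The last sum is four times the average, over $J\subseteq[k]$, of the same sum restricted to $i\in J$ and $j\notin J$. Each restricted sum involves two independent Gaussian clouds. By (6), the maximum of the last sum over $\mathcal N$ is $O_{\mathbb P}(d^2L^2+k^2/n)=o(k\eta)$.

Next we compute the moments of $\omega=\omega_1$. Rotating $x'_1$, we may take $U=I$. Let $e=x_1'/\|x_1'\|$, and let $e^\perp$ be a uniform unit vector orthogonal to $e$. In law,
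$$\omega=\frac{\|x_1'\|\,\|y_1'\|}d\Big(T\langle Qe,e\rangle+\sqrt{d-T^2}\,\langle Qe-e,e^\perp\rangle\Big),$$
where the norms, $T$ and $(e,e^\perp)$ are independent. In $L^2$, the prefactor is $1+O(d^{-1/2})$ and $\langle Qe,e\rangle=1-s+O(d^{-1/2})$. The last term is centered, with second moment at most $2\mathbb E\|Qe-e\|^2=4s$. Hence
$$\mathbb E\omega=L'(1-s)+O(1/L),\qquad\mathbb E\big(\omega-L'(1-s)\big)^2\le C(s+L^{-2}).$$
We deduce that
$$\mathbb E(\omega-L)_+\le\big(L'(1-s)-L\big)_++o(\eta),$$
by distinguishing two cases.

- If $s\le2\eta/L$, use Cauchy-Schwarz and $\sqrt{\eta/L}+1/L=o(\eta)$.
- If $s>2\eta/L$, then $h:=L-L'(1-s)\ge Ls/2$. The inequality $(u-h)_+\le u^2/(4h)$ gives $\mathbb E(\omega-L)_+\le C/L$.

Finally, a new pair has density at most $1/p\le n^2$ with respect to an independent pair. So $\mathbb Ee^{|\omega|}\le Cn^2$, and $\omega$ has sub-exponential norm $O(L^2)$. Apply Bernstein's inequality and a union bound over $\mathcal N$. W.h.p., the averages of $\omega_i$, $(\omega_i-L)_+$, $\varphi_Q(Qx_i')$ and $\psi_Q(y_i')$ are all within $CL^3d/\sqrt k=o(\eta)$ of their means. Since $(\log\log n)/L=o(\eta)$, this proves (14) on $\mathcal N$, and then everywhere by (F1).

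***Step 4: counting near-maximizers.*** Let $\mathcal B(Q,s)=\{Q'\in\mathcal O(d):\ell^2(Q,Q')\le2ds\}$, and let $\operatorname{vol}(s)$ be its Haar measure. The volumetric covering bound in $\mathbb R^{d\times d}$ gives $\operatorname{vol}(4s)\le5^{d^2}\operatorname{vol}(s)$.

Fix a large integer $J$, and cut $[\eta/(4L'),\eta/L']$ into $J$ equal intervals. One of them, $[s,s']$, satisfies
$$\operatorname{vol}(s')\le5^{d^2/J}\operatorname{vol}(s).$$
Note that $L'(1-s')\ge L$ and $L'(s'-s)=3\eta/(4J)$.

Let $\mathcal Q=\{Q:F(Q)\ge\max F-t\}$ and $\mathcal Q^s=\bigcup_{Q\in\mathcal Q}\mathcal B(Q,s)$. Let $\mathcal A_U$ be the event that all maximizers of $F^+$ lie in $\mathcal B(U,s')$. Since $t=o(k\eta)$, if $U\in\mathcal Q^s$ then (14) implies $\mathcal A_U$.

For any fixed enlarged clouds, the set of $U$ for which $\mathcal A_U$ holds has measure at most $\operatorname{vol}(s')$. Steps 2 and 3 therefore give
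$$\tfrac12\,\mathbb E_0\big[\mathbf 1_{\mathcal G}\operatorname{Haar}(\mathcal Q^s)\big]\le\int\mathbb P^U(\mathcal A_U\cap\mathcal E_U)\,dU\le e^{o(d^2)}\operatorname{vol}(s').$$
Let $N$ be the largest number of disjoint balls $\mathcal B(Q,s)$ centered in $\mathcal Q$. Then $N\operatorname{vol}(s)\le\operatorname{Haar}(\mathcal Q^s)$. By Markov's inequality, $N\le e^{2d^2/J}$ w.h.p.

***Step 5: conclusion.*** The set $\mathcal Q$ is covered by $N$ balls $\mathcal B(\cdot,4s)$, and $q$ varies by $o(1)$ on any such ball. Rotating $Y$ by an independent Haar matrix $O$ preserves $\mathbb P_0$ and replaces $\mathcal Q$ by $O\mathcal Q$. By (F5),
$$\mathbb P_0\big(\mathcal Q\cap\{|q|\ge\delta\}\ne\varnothing\big)\le o(1)+2\exp\big(2d^2/J-c\delta^2d^2\big).$$
This tends to zero when $J$ is large enough. ∎

## D Proof of Theorem 1

***Part (i).*** Passing to a subsequence, assume $\mu/L\to\lambda\in(0,\infty]$ and $\log d/\log n\to\gamma<1/2$. The hypothesis gives $\lambda>1-\sqrt{1/2-\gamma}$. Fix $\delta\in(0,1)$. By Lemma 2, it suffices to show that
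$$\mathbb E_\rho F(I)-\sup_{q(Q)\le1-\delta}\mathbb E_\rho F(Q)\gg Ld\sqrt n.\tag{15}$$

Suppose $\lambda\le1$. The mean $\mathbb E_0F(Q)$ does not depend on $Q$. Apply (4), and (3) with $S=\{Q\}$. The left side of (15) is at least
$$n^{1-(1-\lambda)^2-o(1)}-n^{1-(1-\lambda+\lambda\delta)^2+o(1)}-n^{1/2+\gamma+o(1)}.$$
The first exponent is strictly the largest, which proves (15).

Suppose $\lambda>1$. The true matching gives $\mathbb E_\rho F(I)\ge n\mu$. Also $F(Q)\le\sum_j\max_iw(Qx_i,y_j)$, and $w(Qx_j,y_j)$ has mean $\mu q(Q)$ and bounded variance. By (F3),
$$\mathbb E_\rho F(Q)\le n\big(\max\{\mu q(Q),L\}+O(1)\big).$$
The left side of (15) is then at least $cnL\gg Ld\sqrt n$.

***Part (ii).*** We have $m(\mu_{\rm PW})=d\sqrt n$ and $\mu_{\rm PW}-\mu\ge cL$, so $m(\mu)\le n^{-c}d\sqrt n$. Since $\Lambda=d^{o(1)}$, there is $\zeta\in(0,1)$ such that the right side of (3) is at most $d^{1-\zeta}\sqrt n$ for all $S$.

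Fix $\delta\in(0,1)$, and let $G=\max F-\max_{|q|\ge\delta}F\ge0$. Proposition 2 gives $\mathbb E_0G\ge\frac12d^{1-\zeta/2}\sqrt n$. By (3), $\mathbb E_\rho G\ge\frac14d^{1-\zeta/2}\sqrt n$. By Lemma 2, $\operatorname{Var}_\rho G\le Cn$. So $G>0$ w.h.p., which means that every maximizer satisfies $|q(\hat Q)|<\delta$. ∎

## E Remaining proofs of Section 3

### E.1 Proof of Theorem 2

We use the conventions and lemmas above with $b=d^4$ in place of $n$. In particular $L=\sqrt{2\log b}=2\sqrt{2\log d}$. Passing to a subsequence, assume $\mu/L\to\lambda\in(1/2,\infty]$.

***Step 1: splitting by the number of true pairs.*** Let $\theta_j=\mathbb P(|S\cap T|=j)$. Let $F^{(j)}(Q)$ be the average of $V(QX_S,Y_T)$ over the pairs with $|S\cap T|=j$. Then
$$F_b=F^{(0)}+\sum_{j\ge1}\theta_j\big(F^{(j)}-F^{(0)}\big).$$
Put $\theta=b^2/n\le d^{-2}$. We have $\sum j\theta_j=\theta$ and $\sum j(j-1)\theta_j\le\theta^2$, so $\theta_1\sim\theta$.

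The difference $F^{(j)}-F^{(0)}$ is a U-statistic of order $2b$ in the i.i.d. pairs $(x_i,y_i)$. Its kernel is the change in $V$ when $j$ points of the second batch are replaced. Uniformly in $Q$, this is at most $2j\max\|x_i\|\max\|y_i\|/\sqrt d$, where the maxima run over the $2b$ pairs. This bound has sub-exponential norm $O(j\sqrt d)$. So the terms $j\ge2$ have expected supremum at most $C\sqrt d\,\theta^2\le\theta/d$.

Let $\Gamma(Q)=\mathbb E[F^{(1)}(Q)-F^{(0)}(Q)]$ and $N=\lfloor n/2b\rfloor\ge d^6/3$. A U-statistic of order $2b$ is an average of means of $N$ i.i.d. copies of its kernel (Hoeffding, 1963). Jensen's inequality, Bernstein's inequality and (F1) give
$$\mathbb E\sup_Q\big|F^{(1)}-F^{(0)}-\Gamma\big|\le C\sqrt d\,\frac{dL}{\sqrt N}+O(b^{-3})\le\frac1d.$$

***Step 2: batches with no true pair.*** In the same way, $F^{(0)}(Q)$ is an average of copies of $N^{-2}\sum_{k,l\le N}V(QX_k,Y_l)$. Here the batches $X_k,Y_l$ use $2N$ disjoint sets of indices, so they are independent Gaussian clouds. Put
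$$\tilde V=V-\mathbb E_XV-\mathbb E_YV+\mathbb EV,\qquad G(Q)=N^{-2}\sum_{k,l}\tilde V(QX_k,Y_l).$$
By rotation invariance, the three centering terms do not depend on $Q$. Hence
$$\mathbb E\sup_Q|F^{(0)}(Q)-F^{(0)}(I)|\le2\,\mathbb E\sup_Q|G(Q)|.$$

Apply (5) with $h(X,Y_l)=\pm N^{-2}\sum_k\tilde V(X_k,Y_l)$ and $t=NL/d$. Given $Y_l$, the terms $\tilde V(X_k,Y_l)$ are independent and centered. Each is $(\|Y_l\|_F/\sqrt d+\sqrt b)$-Lipschitz in $X_k$. Since $t^2\le N^3$, (F2) gives $\log\mathbb Ee^{th}\le Cbt^2/N^3$. Therefore
$$\mathbb E\max_{\mathcal N}|G|\le CLd^3/N.$$

Since $N$ may be arbitrarily large, we pass from $\mathcal N$ to $\mathcal O(d)$ by chaining. For i.i.d. centered variables and $p\ge2$, the Marcinkiewicz-Zygmund inequality gives $\|\sum_{k\le N}\xi_k\|_p\le C\sqrt{pN}\,\|\xi_1\|_p$. Applying it in $k$ and then in $l$ yields
$$\|G(Q)-G(Q')\|_p\le Cp^2\,b\sqrt d\,\|Q-Q'\|_F/N.$$
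Use nets of mesh $2^{-j}b^{-5}$ with $p_j=Cd^2(L^2+j)$. The total error is at most $C\sum_jp_j^2\,2^{-j}b^{-4}\sqrt d/N\le C/N$.

As $d^3/N\le3\theta/d$, Steps 1 and 2 together give
$$\mathbb E\sup_Q\Big|\frac{F_b(Q)-F_b(I)}{\theta_1}-\big(\Gamma(Q)-\Gamma(I)\big)\Big|\le\frac{CL}d.\tag{16}$$

***Step 3: the indirect part of the signal.*** In the notation of Appendix B.1,
$$\Gamma(Q)=\mathbb E\,(\mathsf E_\rho-\mathsf E_0)(H+M_+),$$
where $A,B$ are independent Gaussian clouds of $b-1$ points. Outside a negligible event, $QA\cup B$ is regular. We claim that in this case
$$|\mathsf E_\rho H-\mathsf E_0H|\le C\rho\kappa L\le C\mu L^2/d.\tag{17}$$

We have $H=\max_{a\in A,\,v\in B}[w(x,v)+w(a,y)+V(A-a,B-v)]$. Replace this maximum by a log-sum-exp with parameter $\beta$. Let $P(a,v)$ be its weights, with marginals $P(a)$ and $P(v)$, and put $\Sigma=\beta\sum_vP(v)(1-P(v))$. By regularity, the Laplacian in $x$ satisfies
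$$\Delta_xH=\frac\beta{2d}\sum_{v,v'}P(v)P(v')\|v-v'\|^2\ge(1-2\kappa)\Sigma.$$
The mixed derivative is
$$\mathcal DH:=\sum_{s,t}Q_{st}\,\partial_{x_s}\partial_{y_t}H=\frac\beta d\sum_{a,v}\big(P(a,v)-P(a)P(v)\big)\langle v,Qa\rangle.$$
Since $\sum_a|P(a,v)-P(a)P(v)|\le2P(v)(1-P(v))$, we get $|\mathcal DH|\le2\kappa\Sigma\le3\kappa\,\Delta_xH$. For $r\in[0,\rho]$, Gaussian integration by parts gives
$$\tfrac12\,\mathsf E_r\Delta_xH\le\mathsf E_r[\Delta_xH+r\mathcal DH]=\mathsf E_r\langle x,\nabla_xH\rangle\le\mathsf E_r\max_v|w(x,v)|\le CL.$$
Hence $|\frac{d}{dr}\mathsf E_rH|=|\mathsf E_r\mathcal DH|\le C\kappa L$. Integrating in $r$ and letting $\beta\to\infty$ proves (17).

***Step 4: conclusion.*** Fix $\delta\in(0,1)$. By (16), it suffices to show that $\Gamma(I)-\Gamma(Q)\gg L/d$, uniformly over $q(Q)\le1-\delta$.

Suppose $\lambda\le1$. For any edge $(a,v)$ of an optimal matching of $A$ and $B$,
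$$M\le w(x,y)+w(a,v)-w(x,v)-w(a,y).$$
So $M\le CL$ outside a negligible event. Also $\mathbb E\alpha=1/b$ by exchangeability. Combine Lemma 4(a), Lemma 5 with $i=1$ and $j=0$, and (17):
$$\Gamma(I)-\Gamma(Q)\ge b^{-(1-\lambda)^2-o(1)}-b^{-(1-\lambda+\lambda\delta)^2+o(1)}-CL^3/d.$$
Since $(1-\lambda)^2<1/4$ and $1/d=b^{-1/4}$, the first term dominates and is much larger than $L/d$.

Suppose $\lambda>1$, and put $\bar H=\mathsf E_0H-V(A,B)$. We have
$$V(A+x,B+y)-V(A,B)=\max\{w(x,y),\,H-V(A,B)\}.$$
Under $\mathsf P_\rho$, the first entry is within $O(1)$ of $\mu q(Q)$ in $L^1$. By (F2) and (17), the second is within $O(1)$ of $\bar H$. The law of $(A,B)$ does not depend on $Q$, so
$$\Gamma(I)-\Gamma(Q)=\mathbb E\big[\max\{\mu,\bar H\}-\max\{\mu q(Q),\bar H\}\big]+O(1).$$
The integrand is nonnegative. Weak duality and Lemma 6, applied to $(A,B)$, give $H-V(A,B)\le\varphi_I(x)+\psi_I(y)$. Hence $\bar H\le L+1$ w.h.p., and
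$$\Gamma(I)-\Gamma(Q)\ge\tfrac12\min\{\delta\mu,\ \mu-L-1\}-O(1)\to\infty.\qquad∎$$

### E.2 Proof of Proposition 3

Let $\mathbb P_Q$ be the law of the rescaled clouds given $Q^\star=Q$. We follow the second moment computation for shuffled samples (Bai and Hsing, 2005; Elimelech and Huleihel, 2023).

The likelihood ratio of one pair is a kernel with squared singular values $\rho^{2|\alpha|}$, for $\alpha\in\mathbb N^d$. Thus $1+\chi^2(\mathbb P_Q\|\mathbb P_0)$ is the average, over permutations, of the product over their cycles $\mathcal C$ of $\sum_\alpha\rho^{2|\alpha||\mathcal C|}$. This average is the complete homogeneous symmetric function of degree $n$ in the numbers $\rho^{2|\alpha|}$. It is therefore at most $\prod_{\alpha\ne0}(1-\rho^{2|\alpha|})^{-1}$. Consequently,
$$\mathrm{KL}(\mathbb P_Q\|\mathbb P_0)\le\log(1+\chi^2)\le(1-\rho^2)^{-d-1}=e^{(1+o(1))\mu^2}=o(d^2).$$

If the data were independent of $Q^\star$, then by (F5) the event $|\operatorname{Tr}(\tilde Q^\top Q^\star)|\ge\delta d$ would have probability at most $2e^{-c\delta^2d^2}$. By the data processing inequality, its actual probability is at most
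$$\frac{o(d^2)+\log2}{c\delta^2d^2-\log2}\to0.\qquad∎$$
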